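# Half-Quadratic Schemes Approach the Bayes Risk for Every Linear Operator Under Self-Decomposable Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Global guarantees for half-quadratic algorithms usually rest on convexity. We show that, in Bayesian restoration, convexity can be replaced by self-decomposability of the auxiliary variables. The prior consists of independent Gaussian scale mixtures with self-decomposable mixing law, finite variance and Lipschitz potential. Nonconvex Student priors with more than two degrees of freedom are included. The data are drawn from the model, through an arbitrary linear operator and with Gaussian noise. First, for each $\varepsilon>0$, one randomized scheme of Geman–Yang type comes within $\varepsilon$ of the Bayes mean square error per coefficient, for all operators and all sizes. It uses a fixed, though very large, number of linear solves. Second, under one more regularity condition, the half-quadratic Gibbs sampler started at equilibrium decorrelates, on average over coefficients, in a number of sweeps independent of operator and size. The first result extends to a family of priors with interacting auxiliary variables.**

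***Index Terms*—Auxiliary variables, Gibbs sampling, half-quadratic algorithms, nonconvex priors, posterior mean, self-decomposable laws.**

## I. Introduction

Half-quadratic (HQ) methods replace a nonquadratic restoration problem by a sequence of quadratic ones, linked by local updates of auxiliary variables. In the construction of Geman and Reynolds [2], these variables act as weights. In that of Geman and Yang [3], they act as offsets, and the normal matrix never changes. Each construction gives a stochastic algorithm and a deterministic one [4].

Idier [1] explained why the deterministic algorithms converge globally when the original criterion is convex: the augmented criterion is then convex too, after a change of auxiliary variables in the first construction. He then tried to enrich the image model while keeping this guarantee, by coupling the auxiliary variables within a convex energy. The gain that he observed was small. This leaves a basic question open. Can an HQ algorithm have a global guarantee for a nonconvex model, whatever the observation operator?

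We study this question for the posterior mean, which is the estimator of least mean square error. The known guarantees restrict either the prior or the operator.

- Log-concave posteriors can be sampled in polynomial time [5], and polynomial bounds exist for HQ samplers with Laplace priors [6], [7]. For heavy-tailed priors, such samplers perform well in experiments [8].
- Message passing attains the Bayes risk for nonconvex priors in certain regimes, when the operator has independent random entries [9]. Its analysis extends to rotationally invariant random operators [10].
- Deterministic operators can be treated under conditions on their spectrum and on the noise level [11].

Some assumption on the prior seems unavoidable. For certain sparse priors and Gaussian operators, first-order methods with a bounded number of iterations stay away from the Bayes risk [9], [12].

Our main result is that assumptions on the prior alone suffice. The essential one is *self-decomposability* of the auxiliary variables. For independent coefficients with this property, finite variance and a Lipschitz potential, Theorem 1 gives a scheme of Geman–Yang type that approximates the posterior mean to any prescribed accuracy. The scheme, including its length, depends neither on the operator nor on the number of unknowns. Errors are averaged over coefficients and over data drawn from the model. To our knowledge, even polynomial-time approximation in this sense was not known for a Student prior and an arbitrary operator. Theorem 3 is a counterpart for the HQ Gibbs sampler at equilibrium.

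The new ingredient is a monotonicity identity, Theorem 2. It exhibits a convex structure in a space of functions of the data, although the posterior energy is not convex. The other ingredients have precedents. Self-decomposable laws are classical [14], [15], and appear in models of sparse signals [16]. Posterior means are expressed through the density of the data in [17], and the version used here follows from the Stein identity for infinitely divisible laws [18]. Our iteration is of Arrow–Hurwicz type. It can be read as maximum entropy on the mean [19], corrected by a reaction term in the spirit of the cavity method [20]. Random perturbations of the data are used to probe an algorithm in [21]. The proof of Theorem 3 combines a sum rule with a comparison at each site, as do the area theorems of coding theory [22].

Section II describes the model. Sections III and IV treat the Geman–Yang and Geman–Reynolds forms, respectively. Section V introduces interacting auxiliary variables. The longer proofs are in the appendices.

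## II. Framework

### A. General Setting

The unknown $u=(u_1,\dots,u_M)$ has $M$ blocks in $\mathbb R^d$. The dimension $d$ is fixed, and the reader may take $d=1$ until Section V. The data are

$$z=Hu+w,\qquad w\sim\mathcal N(0,I_P),\tag{1}$$

where $w$ is independent of $u$ and $H=[H_1|\cdots|H_M]$ is any real $P\times dM$ matrix. Any invertible noise covariance can be absorbed in $H$ by whitening.

The blocks are $u_c=\sqrt{\eta_c}\,g_c$. The $g_c$ are standard Gaussian vectors, the auxiliary variables $\eta_c>0$ have a common law, and all these variables are independent. The density of $u_c$ is written $e^{-\phi}$, so the posterior energy is

$$\tfrac12|z-Hu|^2+\sum_c\phi(u_c).$$

Two hypotheses are in force throughout.

**(H1)** $E\eta_1<\infty$, and $\eta_1$ is self-decomposable without drift. That is, for some nonincreasing function $\kappa\ge0$,

$$Ee^{-\lambda\eta_1}=\exp\Big(-\int_0^\infty(1-e^{-\lambda t})\,\kappa(t)\,\frac{dt}{t}\Big),\qquad\lambda\ge0 .$$

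**(H2)** $\phi$ is Lipschitz, with constant $B$.

We write $|\cdot|$ for Euclidean norms, $\langle X,Y\rangle=E[X\cdot Y]$, and $\|X\|^2=\langle X,X\rangle$. Let $v=E|u_1|^2$ and $m^*=E[u\mid z]$. Every estimator $\hat u$ satisfies

$$\|\hat u-u\|^2=\|m^*-u\|^2+\|\hat u-m^*\|^2,\tag{2}$$

so the last term is its excess over the Bayes risk. **No constant in this paper depends on $M$, $P$ or $H$.**

### B. Image Restoration

The generalized inverse Gaussian laws, with densities proportional to $\eta^{\alpha-1}e^{-\beta_1\eta-\beta_2/\eta}$, are self-decomposable, and so are their gamma and inverse gamma limits [15]. For $d=1$, (H1) and (H2) therefore hold for the following potentials, given up to additive constants:

- $\frac{\nu+1}{2}\log(1+u^2/\nu)$ with $\nu>2$, the nonconvex Student potential;
- $\sqrt{s^2+u^2}$, $|u|-\log(1+|u|)$ and $|u|$, three of the convex potentials of [1].

In any dimension $d$, they hold for the Student potential $\frac{\nu+d}2\log(1+|u|^2/\nu)$ with $\nu>2$.

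Suppose that an image $x=Du$ is observed through an operator $H_0$, such as a blur, a mask or a tomographic projector. Then $H=H_0D$ and $E[x\mid z]=Dm^*$. If $D$ has operator norm at most one, as for an orthonormal basis or a Parseval frame, our error bounds pass to the image. Markov random field priors with more cliques than pixels are not of this form and are not covered.

*Remark 1:* Minimizers of convex criteria cannot approach the Bayes risk in this class, even with interactions; see [13] for a deeper study of this phenomenon. Take the Student prior with $d=1$ and $H=I$. For any closed proper convex $\Omega$, the minimizer of $\frac12|z-u|^2+\Omega(u)$ is 1-Lipschitz in $z$. On the other hand, $m_c^*=z_c+(\log p_1)'(z_c)$, where $p_1$ is the density of $z_c$. This density has polynomial tails, so it is not log-concave, and $m^*_c$ is not 1-Lipschitz. The 1-Lipschitz functions form a closed subset of $L^2(p_1)$. Conditioning on the other data shows that the excess risk is at least $\varepsilon_0M$, with $\varepsilon_0>0$ independent of $\Omega$.

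### C. Posterior Expectations and Shifted Data

Let $p$ be the density of $z$, which is smooth and positive. For $\xi\in\mathbb R^d$, put

$$L_{c,\xi}=e^{\phi(u_c)-\phi(u_c-\xi)},\qquad s^*=H^{\rm t}(z-Hm^*).$$

Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^d$. For $R>1$, we abbreviate

$$\int_{(R)}Y_\xi=\int\sigma(d\omega)\int_{1/R}^{R}Y_{r\omega}\,dr .$$

*Lemma 1:* The following statements hold.

1) We have $s_c^*=-H_c^{\rm t}\nabla\log p=E[\nabla\phi(u_c)\mid z]$, so $|s_c^*|\le B$. Moreover,

$$E[L_{c,\xi}\mid z]=\frac{p(z-H_c\xi)}{p(z)}\in\big[e^{-B|\xi|},e^{B|\xi|}\big].\tag{3}$$

2) There is a locally integrable function $\rho$ on $(0,\infty)$, bounded away from zero on compact sets, such that, with

$$k_R(t)=\int_{1/R}^R1_{\{r>t\}}\,\rho(r)\,dr,\qquad \psi_R(u_c)=\int\sigma(d\omega)\int_0^R\omega\,k_R(t)\,L_{c,t\omega}\,dt,$$

the error $\theta_R=\|u_c-\psi_R(u_c)\|$ tends to zero as $R\to\infty$.

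3) For every bounded measurable $f:\mathbb R^d\to\mathbb R$ and every $\delta>0$, there are $R>1$ and a bounded measurable function $a$ such that

$$E\Big|f(u_c)-\int_{(R)}a(\xi)L_{c,\xi}\Big|\le\delta .\tag{4}$$

*Proof:* See Appendix I. □

By (3) and (4), posterior expectations at one block can be recovered from ratios of values of $p$. The task is to compute these ratios.

## III. Geman and Yang's Form: Computing the Posterior Mean

### A. Main Result

For $\gamma>0$, the quadratic step of Geman and Yang's construction is

$$Q(b)=\arg\min_u\big\{\gamma|z-Hu|^2+|u-b|^2\big\}=(I+\gamma H^{\rm t}H)^{-1}(b+\gamma H^{\rm t}z).\tag{5}$$

The usual algorithm computes each auxiliary variable $b_c$ from block $c$ of the last solution. We allow it to depend on block $c$ of all earlier solutions, and on a random label.

*Definition 1:* A *Geman–Yang scheme of length $n$* consists of a number $\gamma>0$, a finite set of labels, and measurable functions $\Phi_1,\dots,\Phi_{n+1}$. To run it, give each block an independent uniform label $\ell_c$, and compute

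$$b_c^j=\Phi_j(\ell_c,q_c^1,\dots,q_c^{j-1}),\qquad q^j=Q(b^j),\qquad j=1,\dots,n .$$

The output at block $c$ is $\hat f_c=\Phi_{n+1}(\ell_c,q_c^1,\dots,q_c^n)$.

A run costs $n$ solves with one normal matrix and $(n+1)M$ evaluations of fixed functions. The scheme sees $H$ and $z$ only through (5).

*Theorem 1:* Assume (H1) and (H2). Let $\varepsilon>0$, and let $f$ be a scalar or vector function with $E|f(u_1)|^2<\infty$. There is a Geman–Yang scheme such that, for all $M$, $P$ and $H$, with data drawn from (1),

$$\frac1M\sum_{c=1}^ME\big|\hat f_c-E[f(u_c)\mid z]\big|^2\le\varepsilon .\tag{6}$$

In particular, for $f(u)=u$, the mean square error of the scheme exceeds the Bayes risk by at most $\varepsilon M$.

The choice $f(u)=\Pr(\eta_1>t\mid u_1=u)$ gives the posterior probabilities that the auxiliary variables exceed $t$. The rest of this section proves the theorem.

### B. A Hidden Convex Structure

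Call a *field* a continuous function $s=(s_1,\dots,s_M)$ of $z$, with $s_c(z)\in\mathbb R^d$ and $|s_c|\le B$. Define

$$F_{c,\xi}[s](z)=\int_0^1\xi\cdot s_c(z-tH_c\xi)\,dt,\qquad F^*_{c,\xi}=F_{c,\xi}[s^*].\tag{7}$$

By Lemma 1, $s^*$ is a field and $e^{F^*_{c,\xi}}$ is the ratio (3). For an arbitrary field, $e^{F_{c,\xi}[s]}$ is a guess at this ratio. Its error is measured by

$$\mathcal D_R(s)=\frac1M\sum_c\int_{(R)}\big\|e^{F_{c,\xi}[s]}-e^{F^*_{c,\xi}}\big\|^2 .$$

Fix $R'\ge R>1$, and let

$$G_c[s]=\int\sigma(d\omega)\int_0^{R'}\omega\,k_{R'}(t)\,e^{F_{c,t\omega}[s]}\,dt .\tag{8}$$

Then $G_c[s^*]=E[\psi_{R'}(u_c)\mid z]$, so

$$\|G[s^*]-m^*\|\le\theta_{R'}\sqrt M .\tag{9}$$

*Theorem 2:* For every field $s$ and every $c$, writing $F=F_{c,\xi}[s]$ and $F^*=F^*_{c,\xi}$,

$$\big\langle G_c[s]-G_c[s^*],\,s_c-s_c^*\big\rangle=\int_{(R')}\rho(|\xi|)\,E\big[e^{F}-e^{F^*}-e^{F^*}(F-F^*)\big].\tag{10}$$

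Consequently, with $\beta_R=\frac12e^{-BR}\inf_{[1/R,R]}\rho$, which does not depend on $R'$,

$$\big\langle G[s]-G[s^*],\,s-s^*\big\rangle\ge\beta_R\,M\,\mathcal D_R(s).\tag{11}$$

*Proof:* Fix $c$ and a unit vector $\omega$. Put $h=H_c\omega$, $\chi=\omega\cdot(s_c-s_c^*)$, $F_r=F_{c,r\omega}[s]$ and $F_r^*=F^*_{c,r\omega}$. For real $r$ and $t$,

$$F_{r+t}(z)=F_t(z)+F_r(z-th),\qquad p(z+th)=p(z)\,e^{-F_t^*(z+th)} .$$

The change of variable $z\mapsto z+th$ therefore gives

$$Ee^{F_{r+t}}=E\Big[e^{F_r(z)}\exp\int_0^t\chi(z+t'h)\,dt'\Big].$$

Differentiating at $t=0$, we obtain $\frac d{dr}Ee^{F_r}=E[e^{F_r}\chi]$. Next, $Ee^{F_r^*}=1$, and

$$E\big[e^{F_r^*}(F_r-F_r^*)\big]=\int_0^r\!\!\int p(z-rh)\,\chi(z-th)\,dz\,dt=\int_0^rE\big[e^{F_t^*}\chi\big]\,dt .$$

Together, these identities yield

$$E\big[e^{F_r}-e^{F_r^*}-e^{F_r^*}(F_r-F_r^*)\big]=\int_0^rE\big[(e^{F_t}-e^{F_t^*})\chi\big]\,dt .$$

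Multiply by $\rho(r)$ and integrate over $r\in[1/R',R']$ and over $\omega$. By the definition of $k_{R'}$, this gives (10).

The integrand in (10) is nonnegative. For $x,y\in(0,e^{BR}]$, Taylor's formula in $y$ gives $x-y-y\log(x/y)\ge\frac12e^{-BR}(x-y)^2$. Keeping only the radii in $[1/R,R]$ and summing over $c$ gives (11). □

*Remark 2:* Since $F$ is linear in $s$, the right side of (10) is the Bregman divergence of the convex functional $s\mapsto\int_{(R')}\rho\,Ee^{F}$. Its sign comes from $\rho\ge0$, which is the form that self-decomposability takes here. The curvature of $\phi$ plays no role.

### C. An Iteration on Fields

Fix an integer $K\geq1$ and let $\gamma=K^{-1/2}$. Starting from $m^0=s^0=0$, define functions of $z$ by

$$m^{j+1}=Q(m^j-\gamma s^j),\qquad s^{j+1}=\Pi\big(s^j+\gamma(m^j-G[s^j])\big),\tag{12}$$

where $\Pi$ projects each block on the ball of radius $B$. Each $s^j$ is a field. Neither $p$ nor any posterior expectation appears in (12).

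*Proposition 1:* There is a constant $C$, depending only on the prior and on $R'$, such that

$$\frac1K\sum_{j<K}\mathcal D_R(s^j)\le\frac1{\beta_R}\Big(15B\,\theta_{R'}+\frac C{\sqrt K}\Big).$$

*Proof:* See Appendix II. □

### D. Reduction to a Fixed Number of Solves

Evaluating $G_c[s^j]$ requires the previous iterate at data shifted along $H_c$. Treating each block separately would make the number of solves grow with $M$. We therefore shift many blocks at once.

Fix an integer $J\ge2$. Choose a finite subset $\mathcal Z$ of the ball of radius $R'$ in $\mathbb R^d$, and a measurable rounding $\zeta\mapsto[\zeta]\in\mathcal Z$ on that ball with $|\zeta-[\zeta]|\le1/J$. At each round $j<K$, assign the blocks independently and uniformly to $J$ classes, and let $S_j(c)$ be the class of $c$. For a set $S$ of blocks, let $\zeta_S$ be the vector with blocks $\zeta$ on $S$ and zero elsewhere.

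At round $j$, make the following replacement in (7):

$$s_c(z-H_c\zeta)\quad\longrightarrow\quad s_c\big(z-H[\zeta]_{S_j(c)}\big).\tag{13}$$

Hats denote the resulting operators and iterates. Given a bounded function $a$, define the output operator

$$O_c[s]=\int_{(R)}a(\xi)\,e^{F_{c,\xi}[s]} .$$

*Proposition 2:* There is a constant $C$, depending only on the prior, $a$, $R$, $R'$ and $K$, such that

$$\big\|\hat O[\hat s^j]-O[s^j]\big\|^2\le CM/J,\qquad j<K .$$

*Proof:* See Appendix III. □

*Proof of Theorem 1:* We first check that the modified iteration is a Geman–Yang scheme. Executing round $j$ at data $z-Hy$ requires $(\hat m^j,\hat s^j)$ at data $z-Hy'$, where $y'=y$ or $y'=y+\zeta_S$, with $\zeta\in\mathcal Z$ and $S$ one of the $J$ classes. The recursion from $y=0$ is thus a tree with at most $(1+J|\mathcal Z|)^K$ quadratic steps.

By (5), the quadratic step at data $z-Hy$ maps $b$ to $Q(b+y)-y$. Block $c$ of each shift $y$ is determined by the $K$ class indices of $c$, which we take as the label $\ell_c$. Every other operation acts on one block at a time, through a function independent of $c$, $M$ and $H$. Hence the vectors $\hat O[\hat s^j](z)$, $j<K$, are computed by a scheme as in Definition 1.

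We now choose the parameters. By truncation in $L^2$ and scaling, we may assume $|f|\le1$. We may also take $f$ scalar, since finitely many components can share the same parameters. Let $\delta=\varepsilon/6$, and choose $R$ and $a$ as in (4). By (3) and the Cauchy–Schwarz inequality,

$$E\big|O_c[s^*]-E[f(u_c)\mid z]\big|\le\delta,\qquad\|O[s]-O[s^*]\|^2\le M\,\mathcal D_R(s)\int_{(R)}a^2 .$$

By Proposition 1, we can choose $R'$ and then $K$ so that the average of $\|O[s^j]-O[s^*]\|^2$ over $j<K$ is at most $\delta^2M$. Then choose $J$ so that the bound of Proposition 2 is at most $\delta^2M$.

Let $\hat f_c$ be the projection of $K^{-1}\sum_{j<K}\hat O_c[\hat s^j](z)$ on $[-1,1]$. Its expected absolute error, averaged over $c$, is at most $3\delta$. The error never exceeds $2$, so (6) follows. □

*Remark 3:* The length of this scheme is at least exponential in $K$, and $K$ is itself large. Theorem 1 shows that the number of solves need not depend on the operator or the size. It does not provide a practical algorithm.

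## IV. Geman and Reynolds's Form: Alternate Sampling

### A. The Sampler

The algorithm used in practice for such priors [8] alternates two draws, with weights $1/\eta_c$.

- Given $u$, draw the $\eta_c$ independently from their conditional laws.
- Given $\eta$, draw $u$ from the Gaussian law with precision $A=H^{\rm t}H+\operatorname{diag}(\eta_c^{-1}I_d)$ and mean $A^{-1}H^{\rm t}z$.

One pair of draws is a *sweep*, and $u^{(n)}$ denotes the state after $n$ sweeps. For nonconvex $\phi$, one could fear that some operator splits the posterior into distant regions that the sampler cannot leave. We rule this out, for data drawn from the model, under a further condition.

**(H3)** $E[1/\eta_1]<\infty$, and $\eta_1$ has a density $\pi$ such that $(1+1/\eta)^{d/2}\pi(\eta)\le C_0\,\pi(\eta+1)$ for all $\eta>0$.

Direct inspection gives (H3) for the generalized inverse Gaussian laws with $\beta_2>0$, including the inverse gamma laws. It thus holds for the Student potentials and for $\sqrt{s^2+u^2}$ with $s>0$.

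### B. Decorrelation for Every Operator

*Theorem 3:* Assume (H1)–(H3). Let $\varepsilon>0$, and let $f$ be a real function with $Ef(u_1)^2<\infty$. There is $n_0$ with the following property. For all $M$, $P$ and $H$, if $z$ is drawn from (1) and $u^{(0)}$ is drawn from the posterior, then

$$0\le\frac1M\sum_cE\operatorname{Cov}\big(f(u_c^{(0)}),f(u_c^{(n)})\mid z\big)\le\varepsilon\qquad\text{for all }n\ge n_0 .$$

*Proof:* See Appendix IV. □

Expanding the square of an average gives, under the same assumptions and for every $n\geq1$,

$$\frac1M\sum_cE\Big|\frac1n\sum_{j<n}f(u_c^{(j)})-E[f(u_c)\mid z]\Big|^2\le\varepsilon+\frac{2n_0}n\operatorname{Var}f(u_1).$$

*Remark 4:* Theorem 3 does not bound the time needed to reach equilibrium from an arbitrary starting point. Theorem 1 requires no favorable initialization.

## V. Interacting Auxiliary Variables Without Convexity

The interactions proposed in [1] are meant to make large coefficients occur together along contours. Blocks with $d>1$ produce this effect within the present framework.

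Let $x=(x_1,\dots,x_N)$ be the coefficients of an image in an orthonormal basis. Choose $M$ *fragments*, which are possibly overlapping sets of $d$ indices, such as short arcs in a wavelet subband. Choose weights $\alpha_{ic}\ge0$ that vanish unless index $i$ belongs to fragment $c$, with $\sum_c\alpha_{ic}\le1$. Given $\eta$, let the $x_i$ be independent, with

$$x_i\sim\mathcal N(0,\tilde\eta_i),\qquad\tilde\eta_i=\sum_c\alpha_{ic}\eta_c .\tag{14}$$

The variables $\tilde\eta_i$ interact, since one large $\eta_c$ raises the variances along a whole fragment.

*Corollary 1:* Suppose that the law of $\eta_1$ satisfies (H1) and (H2) in dimension $d$, as the inverse gamma laws with finite mean do. For every $\varepsilon>0$, there is $n$ with the following property. For every model (14) and every matrix $H_0$, with data $z=H_0x+w$ drawn from that model, $n$ solves with one normal matrix yield an estimator $\hat x$ such that

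$$E|\hat x-x|^2\le E\big|E[x\mid z]-x\big|^2+\varepsilon M .$$

*Proof:* Index the components of $u_c$ by the elements of fragment $c$, and put $(Du)_i=\sum_c\sqrt{\alpha_{ic}}\,u_{c,i}$. Then $Du$ has the law (14). The matrix $DD^{\rm t}$ is diagonal with entries at most one, so $D$ has norm at most one. Apply Theorem 1 to $H=H_0D$, take $\hat x=D\hat u$, and use the analogue of (2) for $x$. □

If the fragments are the translates of finitely many shapes, then $M$ is proportional to $N$, and the corollary bounds the excess risk per pixel.

## VI. Conclusion

For priors satisfying (H1) and (H2), and for data drawn from the model, no linear operator makes the posterior mean hard to approximate to a fixed accuracy per coefficient. A fixed number of Geman–Yang steps suffices, even when the potential is nonconvex and the auxiliary variables interact as in (14). Under (H3), the HQ sampler at equilibrium also decorrelates uniformly over operators and sizes.

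As in [1], the guarantee comes from a convex structure that is not visible in the original variables. Here it lies in the fields of Section III, and it is produced by self-decomposability.

Three questions remain open. One is whether the number of solves can be made polynomial in $1/\varepsilon$. Another is whether the sampler behaves equally well from a cold start. The last is whether overcomplete Markov random field priors admit a similar result.

## Appendix I: Proof of Lemma 1

1) Adding $\xi$ to block $c$ of $u$ multiplies its density by $L_{c,\xi}$ and adds $H_c\xi$ to the data. This gives the equality in (3), and (H2) gives the bounds. Differentiating at $\xi=0$, by dominated convergence, yields $-H_c^{\rm t}\nabla\log p=E[\nabla\phi(u_c)\mid z]$. Differentiating the Gaussian convolution that defines $p$ yields $-\nabla\log p=z-Hm^*$.

2) The characteristic function of $u_1$ is $\Xi(y)=Ee^{-\eta_1|y|^2/2}$. In (H1), write $e^{-t|y|^2/2}=E\cos(\sqrt t\,y\cdot g_1)$ and substitute $r=\sqrt t\,|g_1|$. This gives

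$$\log\Xi(y)=\int\sigma(d\omega)\int_0^\infty\big(\cos(r\,y\cdot\omega)-1\big)\,k(r)\,\frac{dr}r,\qquad k(r)=2E\kappa\big(r^2/|g_1|^2\big),\tag{15}$$

and hence $\int_0^\infty r\,k(r)\,dr=v<\infty$.

Since $\kappa$ is nonincreasing and vanishes at infinity, $\kappa(t)=\mu_0((t,\infty))$ almost everywhere, for some nonzero measure $\mu_0$ on $(0,\infty)$. Let $\varpi$ be the density of $|g_1|$, which is continuous and positive on $(0,\infty)$. Then $k(r)=\int_r^\infty\rho$, where

$$\rho(r)=2\int t^{-1/2}\,\varpi(r/\sqrt t)\,\mu_0(dt).$$

This function is locally integrable and bounded away from zero on compact sets. Moreover, $0\le k_R\le k$, and $k_R\uparrow k$ as $R\to\infty$.

We can thus realize $u_1$ as $u'+u''$, where $u'$ and $u''$ are independent and have characteristic functions (15) with $k_R$ and $k-k_R$ in place of $k$. Differentiating the characteristic function of $u'$ gives

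$$E\big[u'e^{iy\cdot u_1}\big]=\Xi(y)\int\sigma(d\omega)\int_0^R\omega\,e^{ir\,y\cdot\omega}\,k_R(r)\,dr=E\big[\psi_R(u_1)e^{iy\cdot u_1}\big].$$

Hence $\psi_R(u_1)=E[u'\mid u_1]$, and

$$\theta_R^2\le E|u''|^2=\int_0^\infty r\,(k-k_R)(r)\,dr\longrightarrow0 .$$

3) By the Hahn–Banach theorem, it suffices to show that a bounded function $Y$ of $u_c$ vanishes if it is orthogonal to all the integrals in (4). Such a function satisfies $\int Y(u)e^{-\phi(u-\xi)}du=0$ for almost every $\xi$, and then for every $\xi$ by continuity. Wiener's theorem [23, Ch. 9] states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R^d)$ if its Fourier transform has no zero. Since $\Xi>0$, we get $Y=0$ almost everywhere.

## Appendix II: Proof of Proposition 1

The definition of $s^*$ gives $m^*=Q(m^*-\gamma s^*)$, and Lemma 1 gives $s^*=\Pi s^*$. Both $Q$ and $\Pi$ are 1-Lipschitz. Let $V_j=\|m^j-m^*\|^2+\|s^j-s^*\|^2$. Then

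$$\begin{aligned}V_{j+1}&\le\|m^j-m^*-\gamma(s^j-s^*)\|^2+\|s^j-s^*+\gamma(m^j-G[s^j])\|^2\\&=V_j-2\gamma\big\langle G[s^j]-m^*,\,s^j-s^*\big\rangle+\gamma^2\big(\|s^j-s^*\|^2+\|m^j-G[s^j]\|^2\big).\end{aligned}$$

By (9) and (11), the inner product is at least $M\beta_R\mathcal D_R(s^j)-2BM\theta_{R'}$. The blocks of $G[s^j]$ are bounded by $e^{BR'}\int k_{R'}$, and $\|m^*\|^2\le vM$. Hence $\|m^j-G[s^j]\|^2\le2\|m^j-m^*\|^2+C_1M$, with $C_1$ depending only on the prior and $R'$. Therefore

$$V_{j+1}\le(1+2\gamma^2)V_j-2\gamma M\beta_R\mathcal D_R(s^j)+4\gamma BM\theta_{R'}+\gamma^2C_1M .$$

Multiply by $(1+2\gamma^2)^{-j-1}$, which lies in $[e^{-2},1]$ for $j<K$, and sum over $j<K$. Since $V_0\le(v+B^2)M$ and $\gamma^2K=1$,

$$2e^{-2}\gamma\beta_R\sum_{j<K}\mathcal D_R(s^j)\le v+B^2+C_1+4\gamma KB\theta_{R'} .$$

Dividing by $2e^{-2}\gamma K\beta_R$ proves the claim, because $2e^2<15$.

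## Appendix III: Proof of Proposition 2

Here constants depend only on the prior, $a$, $R$, $R'$ and $K$. For a function $X$ of the data, possibly depending on the labels, define

$$\mathsf N(X)=\sup_y\|X(z-Hy)\|,\qquad\Lambda(X)=\sup_{y\ne y'}\frac{\|X(z-Hy)-X(z-Hy')\|}{|y-y'|},$$

where $y$ and $y'$ are deterministic. We use three facts.

*(a) Shifting one block.* By (3), for $Y\ge0$ and $|\zeta|\le R'$,

$$EY(z-Hy-H_c\zeta)\le e^{BR'}EY(z-Hy).$$

*(b) The local functions are Lipschitz.* Both $G_c[s](z)$ and $O_c[s](z)$ are of the form $\Gamma(\varphi)$, where $\varphi(\zeta)=s_c(z-H_c\zeta)$ and

$$\Gamma(\varphi)=\int\sigma(d\omega)\int_0^{R'}A(\omega,r)\exp\Big(\int_0^r\omega\cdot\varphi(t\omega)\,dt\Big)dr$$

for a bounded kernel $A$. The hatted operators use the same $\Gamma$, with $\varphi$ changed by (13). Let $\mu$ be the law of $t\omega$, with $t$ uniform on $[0,R']$ and $\omega\sim\sigma$ independent. If $|\varphi|,|\varphi'|\le B$, then

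$$|\Gamma(\varphi)-\Gamma(\varphi')|^2\le C\int|\varphi-\varphi'|^2\,d\mu .$$

*(c) Removing the dependence of the class on $c$.* Let $S$ contain each block independently with probability $1/J$, independently of everything else. Then $S_j(c)\setminus\{c\}$ has the law of $S$ given $c\notin S$. Since $J\ge2$, every $Y\ge0$ satisfies $EY(S_j(c)\setminus\{c\})\le2EY(S)$.

Facts (a) and (b) give $\Lambda(G[s])\le C\Lambda(s)$. Replacing $z$ by $z-Hy$ changes (5) by $-(I+\gamma H^{\rm t}H)^{-1}\gamma H^{\rm t}Hy$, a vector of norm at most $|y|$. Induction in (12) then gives

$$\Lambda(m^j)+\Lambda(s^j)\le C,\qquad j\le K .\tag{16}$$

Next, let $X=\hat s^j-s^j$, which is independent of the classes of round $j$. For fixed $y$ and $\zeta$, facts (a) and (c) give

$$\sum_cE\big|X_c(z-Hy-H[\zeta]_{S_j(c)})\big|^2\le2e^{BR'}E\big|X(z-Hy-H[\zeta]_S)\big|^2\le2e^{BR'}\mathsf N(X)^2 .$$

By (b), it follows that

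$$\mathsf N\big(\hat G[\hat s^j]-\hat G[s^j]\big)\le C\,\mathsf N(\hat s^j-s^j).\tag{17}$$

We now compare $\hat G[s]$ with $G[s]$ for $s=s^j$. Write $z'=z-Hy$. By (16), rounding contributes

$$\sum_cE\big|s_c(z'-H_c\zeta)-s_c(z'-H_c[\zeta])\big|^2\le CM/J^2 .$$

By (a), (c) and (16), shifting the rest of the class contributes

$$\begin{aligned}\sum_cE\big|s_c(z'-H[\zeta]_{S_j(c)})-s_c(z'-H_c[\zeta])\big|^2&\le2e^{BR'}E\big|s(z'-H[\zeta]_S)-s(z')\big|^2\\&\le C\,E\big|[\zeta]_S\big|^2\le CM/J .\end{aligned}$$

Using (b) again,

$$\mathsf N\big(\hat G[s^j]-G[s^j]\big)\le C\sqrt{M/J}.\tag{18}$$

Let $d_j=\mathsf N(\hat m^j-m^j)+\mathsf N(\hat s^j-s^j)$. Then $d_0=0$, and (12), (17) and (18) give $d_{j+1}\le Cd_j+C\sqrt{M/J}$. Thus $d_j\le C\sqrt{M/J}$ for $j\le K$. Inequalities (17) and (18) hold equally with $O$ in place of $G$, which completes the proof.

## Appendix IV: Proof of Theorem 3

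For a function $X$ of $(u,z)$, put

$$\bar X=E[X\mid\eta,z],\qquad TX=E[\bar X\mid u,z],\qquad\mathcal E(X)=\|X-\bar X\|^2=\langle X,(I-T)X\rangle .$$

The operator $T$ is the transition operator of a sweep. It is self-adjoint, has spectrum in $[0,1]$, and preserves conditional expectations given $z$. With $f_c=f(u_c)-E[f(u_c)\mid z]$, the quantity to bound is $M^{-1}\sum_c\langle f_c,T^nf_c\rangle\geq0$. By truncation in $L^2$ and scaling, we may assume $|f|\le1$.

For $\lambda>0$, let $W=\lambda(\lambda+I-T)^{-1}$. It is a convex combination of powers of $T$, so it does not increase supremum norms. The spectral theorem gives

$$T^n\le W\ \text{ for }n\ge1/\lambda,\qquad\mathcal E(WX)\le\lambda\|X\|^2,\qquad\int_0^\infty\mathcal E(WX)\,\frac{d\lambda}{\lambda^2}\le\|X\|^2 .\tag{19}$$

Let $s_c=W\nabla\phi(u_c)$, now a function of $(u,z)$. Then $|s_c|\le B$ and $E[s_c\mid z]=s_c^*$. Put $\alpha_c=(\mathcal E(s_c)/\lambda)^{1/2}\le B$. Given $\lambda_0\in(0,1)$, the last part of (19) provides $\lambda\in[\lambda_0^2,\lambda_0]$ such that

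$$\frac1M\sum_c\alpha_c\le\bar\alpha:=\frac B{\sqrt{\log(1/\lambda_0)}} .\tag{20}$$

We fix this $\lambda$, which may depend on $H$. Let $R'\geq R>1$.

*Step 1: Effect of a shift.* Fix $c$. Let $\tau_\xi X$ be $X$ evaluated after subtracting $\xi$ from $u_c$ and $H_c\xi$ from $z$. Then $E[L_{c,\xi}X]=E[\tau_{-\xi}X]$. We claim that

$$\mathcal E(\tau_\xi X)\le C_0e^{|\xi|^2/2}\,\mathcal E(X).\tag{21}$$

The inequality $|x|^2/(\eta+1)\le|x+\xi|^2/\eta+|\xi|^2$ and (H3) show that the law of $(u_c-\xi,\eta_c+1)$ is at most $C_0e^{|\xi|^2/2}$ times that of $(u_c,\eta_c)$. Now $\mathcal E(\tau_\xi X)$ is the squared distance from $\tau_\xi X$ to the functions of $(\eta,z)$. One such function is $\bar X$ evaluated with $\eta_c+1$ and $z-H_c\xi$ in place of $\eta_c$ and $z$. This choice proves (21).

*Step 2: An approximate likelihood ratio.* Omit the index $c$ from $L$ and $F^*$, and put

$$F_\xi=\int_0^1\xi\cdot\tau_{t\xi}s_c\,dt,\qquad\Delta_{c,\xi}=F_\xi-F_\xi^* .$$

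If $|X|\le A$, $\mathcal E(X)\le A^2\lambda$ and $|\xi|\le R'$, then

$$\big|E\big[X(L_\xi e^{-F_\xi}-1)\big]\big|\le C_{R'}A\,\alpha_c .\tag{22}$$

To see this, write $\xi=r\omega$ and $Y=\omega\cdot(\nabla\phi(u_c)-s_c)=\lambda^{-1}(I-T)(\omega\cdot s_c)$. Since $L_{r\omega}e^{-F_{r\omega}}=\exp\int_0^r\tau_{t\omega}Y\,dt$, the expectation in (22) equals

$$\int_0^rE\big[XL_{t\omega}e^{-F_{t\omega}}\,\tau_{t\omega}Y\big]\,dt=\int_0^r\big\langle\tau_{-t\omega}(Xe^{-F_{t\omega}}),\,Y\big\rangle\,dt .$$

By the Cauchy–Schwarz inequality for $\mathcal E$ and by (21), the last integrand has modulus at most $C_{R'}\lambda^{-1/2}\alpha_c\,\mathcal E(Xe^{-F_{t\omega}})^{1/2}$. Comparing $Xe^{-F_{t\omega}}$ with $\bar Xe^{-\bar F_{t\omega}}$, and using (21) inside the integral that defines $F_{t\omega}$, gives

$$\mathcal E(Xe^{-F_{t\omega}})^{1/2}\le e^{BR'}\big(\mathcal E(X)^{1/2}+A\,\mathcal E(F_{t\omega})^{1/2}\big)\le C_{R'}A\sqrt\lambda .$$

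This proves (22).

*Step 3: A sum rule.* We claim that

$$\langle u,s-s^*\rangle\le CM\sqrt\lambda .\tag{23}$$

Let $e=u-m^*$, $X=We$ and $Y=(u_c/\eta_c)_c$. Since $E[s\mid z]=s^*$ and $\nabla\phi(u_c)=E[Y_c\mid u,z]$,

$$\langle u,s-s^*\rangle=\langle e,s\rangle=\langle X,Y\rangle=\langle X-\bar X,Y\rangle+\langle\bar X,\bar Y\rangle .$$

By (19), the first term is at most $(\lambda vM)^{1/2}(dM\,E[1/\eta_1])^{1/2}$. The normal equation for the conditional mean $\bar u$ reads $\bar Y=H^{\rm t}(z-H\bar u)=s^*-H^{\rm t}H\bar e$. Since $E[X\mid z]=0$, the second term equals

$$-\langle H\bar X,H\bar e\rangle=-\langle He,\,WT\,He\rangle\le0 .$$

This proves (23).

*Step 4: The functions $\Delta_{c,\xi}$ are small.* As in the proof of Theorem 2,

$$E[L_{r\omega}\Delta_{c,r\omega}]=\int_0^rE\big[L_{t\omega}\,\omega\cdot(s_c-s_c^*)\big]\,dt .$$

Integrating against $\rho$ and using Lemma 1,

$$\int_{(R')}\rho\,E[L_\xi\Delta_{c,\xi}]=\langle\psi_{R'}(u_c),s_c-s_c^*\rangle\le\langle u_c,s_c-s_c^*\rangle+2B\theta_{R'} .$$

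The function $X=e^{F_\xi^*}$ depends on $z$ only, so $\mathcal E(X)=0$. It has mean one, and (22) gives $|E[L_\xi e^{-\Delta_{c,\xi}}]-1|\le C_{R'}\alpha_c$. Since $EL_\xi=1$, we obtain

$$\int_{(R')}\rho\,E\big[L_\xi\big(e^{-\Delta_{c,\xi}}-1+\Delta_{c,\xi}\big)\big]\le\langle u_c,s_c-s_c^*\rangle+2B\theta_{R'}+C_{R'}\alpha_c .$$

The expectation on the left is nonnegative. For $|\xi|\le R$, it is at least $\frac12e^{-3BR}\|\Delta_{c,\xi}\|^2$. Averaging over $c$ and using (20) and (23) gives

$$\frac1M\sum_c\int_{(R)}\|\Delta_{c,\xi}\|^2\le C_R\big(\sqrt{\lambda_0}+\theta_{R'}+C_{R'}\bar\alpha\big),\tag{24}$$

where $C_R$ does not depend on $R'$.

*Step 5: Conclusion.* Let $\delta=\varepsilon/5$, and choose $R$ and $a$ as in (4). Then $f_c$ is within $2\delta$ of $\int_{(R)}a(\xi)(L_\xi-e^{F_\xi^*})$ in $L^1$. Moreover,

$$L_\xi-e^{F_\xi^*}=e^{F_\xi^*}\big(L_\xi e^{-F_\xi}-1\big)+L_\xi\big(1-e^{-\Delta_{c,\xi}}\big).$$

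We have $|Wf_c|\le2$ and $\mathcal E(Wf_c)\le\lambda$, so (22) applies to $X=e^{F_\xi^*}Wf_c$ with $A=2e^{BR}$. Hence

$$\langle f_c,Wf_c\rangle\le4\delta+C_{R,a}\Big(C_{R'}\alpha_c+\Big(\int_{(R)}\|\Delta_{c,\xi}\|^2\Big)^{1/2}\Big).$$

Average over $c$ and apply (20) and (24). Choosing $R'$ large and then $\lambda_0$ small makes the average at most $5\delta=\varepsilon$. These choices do not depend on $M$, $P$ or $H$. By the first part of (19), the theorem holds with $n_0=\lceil\lambda_0^{-2}\rceil$.
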